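# ABOUT THE DELAYING EFFECT FOR FINITE MARKOV KERNELS

Claude

*Autonomous unpublished manuscript*

In 2002 Miclo showed that Catoni's critical rate $H_3$ for a generalized Metropolis algorithm on $N$ points can be read on the singular gap of some fixed power of its kernel. He expected the power $N-1$ to be always sufficient. We deduce this from an inequality in which no temperature appears: for any Markov kernel on $N$ points with a positive invariant probability, the variance dissipated in $m$ steps is at most $8(N-1)m$ times the variance dissipated in $N-1$ steps. For indicator functions the factor is $8m$. The time $N-1$ is optimal, and for $m\ge N^2$ both factors are optimal up to universal constants. When the stationary flow is a sum of cycles of length at most $\ell$, with $\ell\ge2$, the comparison holds with the optimal time $2\ell-3$ and the factor $16\ell^3m$, whatever $N$ is. We also find the optimal low temperature time for each of the other singular values.

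*AMS subject classifications.* Primary 60J10; secondary 15A18, 15B51, 65C40.

*Key words and phrases.* Generalized Metropolis algorithm, relaxation time, singular values, pseudo-spectral gap, cycle decomposition, delaying effect.

**1. Introduction.** In [15], Miclo studied whether the relaxation time of a generalized Metropolis algorithm can be recovered from a bounded number of its steps. Some notation is needed before his answer can be stated.

Throughout, $S$ is a set of $N\ge2$ points, $P$ is a Markov kernel on $S$, and $\mu$ is an invariant probability charging every point. We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mu)$, $P^*$ for the adjoint of $P$, and $\mathbb L^2_0(\mu)$ for the space of centered functions. The variance of a function $f$ dissipated in $n$ steps is

$$
(1)\qquad \mathcal E_n(f)\stackrel{\text{def.}}{=}\|f\|^2-\|P^nf\|^2=\frac12\sum_{x,y\in S}\mu(x)\,(P^{*n}P^n)(x,y)\,(f(y)-f(x))^2 .
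$$

This is the Dirichlet form of a multiplicative reversibilization of $P^n$ in the sense of Fill [8], and it is nondecreasing in $n$. Let

$$
\lambda_1(n)\le\cdots\le\lambda_{N-1}(n)
$$

be the eigenvalues of $\mathrm{Id}-P^{*n}P^n$, or equivalently of $\mathrm{Id}-P^nP^{*n}$, on $\mathbb L^2_0(\mu)$. The singular gap of $P^n$ is $\lambda(n)\stackrel{\text{def.}}{=}\lambda_1(n)$, and the relaxation time is

$$
\tau\stackrel{\text{def.}}{=}\inf\{n\ge1:\lambda(n)\ge1/2\}\le+\infty .
$$

Since $1-\lambda(kn)\le(1-\lambda(n))^k$, we have, with $1/0=+\infty$,

$$
(2)\qquad \forall n\ge1,\qquad \tau\le 2n/\lambda(n).
$$

The difficulty is to bound $\tau$ from below, because a nonreversible chain may dissipate much faster after its first steps than during them. This is called a delaying effect in [15].

A generalized Metropolis algorithm is a family $(P_\beta)_{\beta\ge0}$ of kernels on $S$ for which the rates

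$$
(3)\qquad V(x,y)\stackrel{\text{def.}}{=}-\lim_{\beta\to+\infty}\beta^{-1}\ln P_\beta(x,y)\in[0,+\infty]
$$

exist and the oriented graph $\{V<+\infty\}$ is strongly connected. As in [15], we take $P_\beta(x,y)$ to be positive exactly on this graph. The invariant probabilities then have finite rates $U(x)=-\lim\beta^{-1}\ln\mu_\beta(x)$, which are determined by $V$ (cf. [10]). A subscript $\beta$ will indicate that a quantity is computed for $P_\beta$.

Catoni [3] introduced the constant $H_3\in[0,+\infty]$, the exponential rate of the worst mean meeting time of two independent copies of the chain. By Proposition 3.1 of [15],

$$
(4)\qquad H_3=\lim_{\beta\to+\infty}\beta^{-1}\ln\tau_\beta .
$$

At this logarithmic scale, the delay lasts only for a finite time:

**THEOREM 1.1.** *For any generalized Metropolis algorithm, there exists $n_0$ such that*

$$
\forall n\ge n_0,\qquad -\lim_{\beta\to+\infty}\beta^{-1}\ln\lambda_\beta(n)=H_3 .
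$$

This is the main result of Miclo [15] (Lemma 4.1 and Theorem 4.3 there). Its proof starts by passing to a power of $P_\beta$ under which all the local minima return to themselves at no cost. The choice $n_0=N-1$ was obtained in [13] when each class of local minima contains a point with $V(x,x)=0$. Remark 4.6(b) of [15] anticipates that it is valid in general.

The time $N-1$ is known to be right for a qualitative question. Pták [17] proved that a contraction $T$ of a $d$-dimensional Hilbert space with $\|T^d\|=1$ has spectral radius $1$. Thus $\lambda(N-1)>0$ when $P$ is irreducible and aperiodic. Alpin, Guterman and Shafeev [1] gave a combinatorial form of this fact, and Coles and Pavlov [6] recently used it to bound the gap from below by a power of the least nonzero entry of $P$. These results do not compare the size of $\lambda(N-1)$ with that of $1/\tau$. For general contractions no linear comparison holds; see Remark 5.3(b).

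The known characterizations of $\tau$ go through other objects. Paulin's pseudo-spectral gap $\sup_n\lambda(n)/n$ [16] involves all the powers of $P$, and truncating it at $n\le K$ is only guaranteed to give an additive error $1/K$ (cf. [19]). In continuous time, Eberle and Lörler [7], following Chatterjee [5], use the singular gap of the generator of two independent copies.

Our aim is to replace Theorem 1.1 by an inequality which holds for each individual kernel and each function, and whose dependence on $N$ is the best possible.

**THEOREM 1.2.** *Let $P$ be a Markov kernel on $N\ge2$ points with a positive invariant probability. For any $m\ge1$,*

$$
(5)\qquad \forall B\subset S,\qquad \mathcal E_m(\mathbb 1_B)\le 8m\,\mathcal E_{N-1}(\mathbb 1_B),
$$

$$
(6)\qquad \forall f\in\mathbb L^2(\mu),\qquad \mathcal E_m(f)\le 8(N-1)m\,\mathcal E_{N-1}(f).
$$

*In particular,*

$$
(7)\qquad \frac1{16(N-1)\lambda(N-1)}\le\tau\le\frac{2(N-1)}{\lambda(N-1)} .
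$$

With $\mathcal E_{N-2}$ on the right-hand side, (5) and (6) fail for large $m$, whatever the factor. For $m\ge N^2$, the factors in (5) and (6) are optimal up to universal constants. The same is true of both sides of (7).

Since $N$ is often huge, it is natural to look for a parameter which can replace it. A cycle of length $a\ge1$ is a sequence $c=(c_i)_{i\in\mathbb Z/a\mathbb Z}$ of distinct points, and $Q_c$ denotes the indicator function of its set of edges $(c_i,c_{i+1})$. We say that $P$ satisfies $(\mathrm C_\ell)$ if there are a finite family $\mathcal C$ of cycles of length at most $\ell$ and weights $w_c>0$ such that

$$
(8)\qquad \forall x,y\in S,\qquad \mu(x)P(x,y)=\sum_{c\in\mathcal C}w_cQ_c(x,y).
$$

This is the centering condition of Mathieu [12]. For $\ell=2$ it is reversibility, and for $\ell=N$ it always holds.

**THEOREM 1.3.** *If $P$ satisfies $(\mathrm C_\ell)$ with $\ell\ge2$, then*

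$$
\forall m\ge1,\ \forall f\in\mathbb L^2(\mu),\qquad \mathcal E_m(f)\le16\ell^3m\,\mathcal E_{2\ell-3}(f).
$$

The time $2\ell-3$ is again optimal. We do not claim that the power $\ell^3$ is.

Returning to low temperature, we obtain the value of $n_0$ expected in [15], together with its analogue for the whole spectrum. Let $z_1,\dots,z_{N-1}$ be the complex eigenvalues of $P$ on $\mathbb L^2_0(\mu)$, counted with multiplicity and ordered by nonincreasing modulus. Put $\gamma_j\stackrel{\text{def.}}{=}1-|z_j|$.

**THEOREM 1.4.** *For any generalized Metropolis algorithm, any $1\le j\le N-1$ and any $n\ge0$, the limits*

$$
h_j(n)\stackrel{\text{def.}}{=}-\lim_{\beta\to+\infty}\beta^{-1}\ln\lambda_{j,\beta}(n),\qquad H^{(j)}\stackrel{\text{def.}}{=}-\lim_{\beta\to+\infty}\beta^{-1}\ln\gamma_{j,\beta}
$$

*exist in $[0,+\infty]$ and depend only on $V$. Moreover $H^{(1)}=H_3$, and the following hold.*

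(i) *We have $h_j(n)=H^{(j)}$ for all $n\ge N-j$. In particular, Theorem 1.1 holds with $n_0=N-1$.*

(ii) *Let $\ell\ge2$. Assume that every pair $(x,y)$ with $V(x,y)<+\infty$ is an edge of a cycle of length at most $\ell$ whose edges $(x',y')$ all satisfy*

$$
U(x')+V(x',y')\le U(x)+V(x,y).
$$

*Then $h_j(n)=H^{(j)}$ for all $n\ge2\ell-3$.*

For $\ell=2$, the assumption of (ii) is the weak reversibility considered in [15].

The plan is the following. Section 2 proves (5) by a martingale argument and derives the rest of Theorem 1.2 from it. Theorem 1.3 is obtained in Section 3 by a different method, and Theorem 1.4 in Section 4. Section 5 contains the examples behind the optimality statements, and some comments.

**2. Indicator functions.** The heart of Theorem 1.2 is the next estimate.

**PROPOSITION 2.1.** *For any $B\subset S$ and $m\ge1$,*

$$
\mathcal E_m(\mathbb 1_B)\le4(m+N-2)\,\mathcal E_{N-1}(\mathbb 1_B).
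$$

Let $(X_t)_{t\in\mathbb Z}$ be a stationary chain with kernel $P$ and marginal law $\mu$. Since $P^mf(X_0)$ is the conditional expectation of $f(X_m)$ given $X_0$,

$$
(9)\qquad \mathcal E_m(f)=\min_{g:S\to\mathbb R}\mathbb E\big[(f(X_m)-g(X_0))^2\big].
$$

So we have to guess from $X_0$ whether $X_m$ belongs to $B$. Until the end of the proof, $B$ is fixed and $n=N-1$. The natural guesses at short horizons are

$$
\forall\,0\le k\le n,\qquad b_k\stackrel{\text{def.}}{=}\mathbb 1_{\{P^k\mathbb 1_B>1/2\}},
$$

so that $b_0=\mathbb 1_B$. Following a chain through such level sets of a martingale is a classical device for inhomogeneous chains (cf. [2, 18]). For $s\in\mathbb Z$, let $\Omega_s$ be the event that the sequence $(b_{n-t}(X_{s+t}))_{0\le t\le n}$ is not constant.

**LEMMA 2.2.** *For any $s\in\mathbb Z$, we have $\mathbb P[\Omega_s]\le4\mathcal E_n(\mathbb 1_B)$.*

PROOF. By stationarity we may take $s=0$. The process $M_t=P^{n-t}\mathbb 1_B(X_t)$, $0\le t\le n$, is a martingale with values in $[0,1]$, and $b_{n-t}(X_t)=\mathbb 1_{\{M_t>1/2\}}$.

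Conditionally on $X_0$, apply Doob's maximal inequality to $M$ if $M_0\le1/2$, and to $1-M$ otherwise. This gives

$$
\mathbb P[\Omega_0\mid X_0]\le2\min(M_0,1-M_0)\le4M_0(1-M_0).
$$

It remains to note that $\mathbb E[M_0(1-M_0)]=\mu(B)-\|P^n\mathbb 1_B\|^2=\mathcal E_n(\mathbb 1_B)$. $\square$

Call a pair $(x,y)\in S^2$ *regular* if it is compatible with all the short horizons at once:

$$
\forall\,0\le k<n,\qquad b_{k+1}(x)=b_k(y).
$$

Lemma 2.2 does not control the mean number of irregular transitions, because the martingale may cross the level $1/2$ many times. We only need the probability of meeting one of them, and this can be bounded by sliding the time window.

**LEMMA 2.3.** *The probability that $(X_t,X_{t+1})$ is irregular for some $0\le t<m$ is at most $4(m+n-1)\mathcal E_n(\mathbb 1_B)$.*

PROOF. Suppose that $b_{k+1}(X_t)\ne b_k(X_{t+1})$ with $0\le t<m$ and $0\le k<n$. For $s=t+k+1-n$, these two numbers are consecutive terms of the sequence defining $\Omega_s$. The event of the lemma is therefore contained in the union of the $\Omega_s$ for $1-n\le s\le m-1$. There are $m+n-1$ of them, and Lemma 2.2 applies to each. $\square$

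Along regular transitions, a perfect prediction is possible at every horizon. The value of $n$ enters here, through a dimension count of the kind underlying [1, 17].

**LEMMA 2.4.** *There are real functions $(u_k)_{k\ge0}$ on $S$ such that $u_0=\mathbb 1_B$ and $u_{k+1}(x)=u_k(y)$ for all $k\ge0$ and all regular pairs $(x,y)$.*

PROOF. The $N+1$ functions $\mathbb 1,b_0,\dots,b_n$ are linearly dependent. Let $0\le d\le n$ be the first index such that $b_d$ belongs to

$$
F\stackrel{\text{def.}}{=}\mathrm{Vect}(\mathbb 1,b_0,\dots,b_{d-1}).
$$

The displayed functions form a basis of $F$, and $b_0\in F$ even if $d=0$. Define a linear map $T:F\to F$ by $T\mathbb 1=\mathbb 1$ and $Tb_k=b_{k+1}$ for $0\le k<d$.

If $(x,y)$ is regular, the identity $Tu(x)=u(y)$ holds for each basis function $u$, hence for all $u\in F$. We take $u_k=T^kb_0$. $\square$

PROOF OF PROPOSITION 2.1. Let $g=\mathbb 1_{\{u_m=1\}}$. If the first $m$ transitions are regular, then

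$$
u_m(X_0)=u_{m-1}(X_1)=\cdots=u_0(X_m)=\mathbb 1_B(X_m),
$$

and so $g(X_0)=\mathbb 1_B(X_m)$. In all cases these two numbers differ by at most $1$. The result follows from (9) and Lemma 2.3. $\square$

We now pass to arbitrary functions. The factor $N-1$ which appears is the one in the linear Cheeger inequality of [14].

PROOF OF THEOREM 1.2. For $m\ge N-1$, Proposition 2.1 implies (5). For $m<N-1$, (5) follows from the monotonicity of $\mathcal E_m$ in $m$.

Any real function can be written as $f=\min f+\sum_{i=1}^r\delta_i\mathbb 1_{B_i}$, with $r\le N-1$, $\delta_i>0$ and nested sets $B_i$. For fixed $x,y$, the numbers $d_i=\delta_i(\mathbb 1_{B_i}(y)-\mathbb 1_{B_i}(x))$ are all nonnegative or all nonpositive. Therefore

$$
\sum_id_i^2\le(f(y)-f(x))^2\le(N-1)\sum_id_i^2 .
$$

Inserting these bounds in (1) and using (5), we get

$$
\mathcal E_m(f)\le(N-1)\sum_i\delta_i^2\mathcal E_m(\mathbb 1_{B_i})\le8(N-1)m\sum_i\delta_i^2\mathcal E_{N-1}(\mathbb 1_{B_i})\le8(N-1)m\,\mathcal E_{N-1}(f),
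$$

which is (6). By the min-max principle,

$$
(10)\qquad \forall\,1\le j\le N-1,\qquad \lambda_j(m)\le8(N-1)m\,\lambda_j(N-1).
$$

If $\tau$ is finite, the choice $j=1$, $m=\tau$ gives the lower bound of (7); otherwise that bound is trivial. The upper bound is (2). $\square$

**3. Short cycles.** Here we prove Theorem 1.3, by comparing the chain with a deterministic motion which picks a cycle and stays on it forever.

Given (8), let $\widetilde S=\{(x,c):c\in\mathcal C,\ x\in c\}$, with the measure $\widetilde\mu(x,c)=w_c$. Summing (8) over $y$ gives $\sum_{c\ni x}w_c=\mu(x)$. Hence $Jf(x,c)\stackrel{\text{def.}}{=}f(x)$ defines an isometry from $\mathbb L^2(\mu)$ into $\mathbb L^2(\widetilde\mu)$, whose adjoint is

$$
J^*G(x)=\frac1{\mu(x)}\sum_{c\ni x}w_cG(x,c).
$$

The operator $R$ given by $RG(c_i,c)=G(c_{i+1},c)$ is unitary, and (8) says that $P=J^*RJ$. Let $\Pi=\mathrm{Id}-JJ^*$ be the orthogonal projection onto the orthogonal complement of the range of $J$.

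For a fixed real function $f$ and $k\ge1$, put

$$
e_k\stackrel{\text{def.}}{=}\Pi RJP^{k-1}f=RJP^{k-1}f-JP^kf,\qquad r_k\stackrel{\text{def.}}{=}\Pi R^kJf .
$$

By Pythagoras' theorem, $\|e_k\|^2=\|P^{k-1}f\|^2-\|P^kf\|^2$. Thus $\mathcal E_m(f)=\sum_{k=1}^m\|e_k\|^2$. The two sequences control each other:

**LEMMA 3.1.** *For any $m\ge1$,*

$$
\|r_m\|^2\le m\,\mathcal E_m(f)\qquad\text{and}\qquad\mathcal E_m(f)\le4\sum_{k=1}^m\|r_k\|^2 .
$$

PROOF. By induction, $R^mJf=JP^mf+\sum_{k=1}^mR^{m-k}e_k$. Applying $\Pi$ gives $\|r_m\|\le\sum_{k=1}^m\|e_k\|$, and the first bound follows from the Cauchy–Schwarz inequality.

For the second, let $s_k=\langle R^kJf,JP^kf\rangle$. Since $R$ is unitary and $\Pi e_k=e_k$,

$$
s_{k-1}=\langle R^kJf,RJP^{k-1}f\rangle=s_k+\langle r_k,e_k\rangle .
$$

We also have $s_0=\|f\|^2$ and $s_m\le(\|f\|^2+\|P^mf\|^2)/2$. Consequently

$$
\frac12\mathcal E_m(f)\le s_0-s_m=\sum_{k=1}^m\langle r_k,e_k\rangle\le\Big(\sum_{k=1}^m\|r_k\|^2\Big)^{1/2}\mathcal E_m(f)^{1/2}.\qquad\square
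$$

The advantage of $r_k$ is that it is built from periodic sequences. We recall the theorem of Fine and Wilf [9]: two sequences with periods $a$ and $b$ which agree at $a+b-\gcd(a,b)$ consecutive indices are equal.

To make it quantitative, write $k_a$ and $k_b$ for the classes of an integer $k$ in the two parts of the disjoint union $\mathbb Z/a\mathbb Z\sqcup\mathbb Z/b\mathbb Z$. Let $\Gamma_p$ be the multigraph on this union having one edge $\{k_a,k_b\}$ for each $0\le k<p$.

**LEMMA 3.2.** *Let $\ell\ge2$ and $n=2\ell-3$. If two real sequences $u,v$ have periods $a,b\le\ell$ and $u(0)=v(0)$, then*

$$
\forall k\ge0,\qquad (u(k)-v(k))^2\le n\sum_{i=1}^n(u(i)-v(i))^2 .
$$

PROOF. Whether or not $a=b$, we have $a+b-\gcd(a,b)\le2\ell-2=n+1$. Associate with $k$ the connected component of $k_a$ in $\Gamma_{n+1}$, and also that of $k_b$. These two sequences have periods $a$ and $b$ and agree for $0\le k\le n$, so they are equal.

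Thus, for every $k$, some simple path of $\Gamma_{n+1}$ joins $k_a$ to $k_b$. View $u$ and $v$ as a single function on the vertices. Adding its increments along this path gives $|u(k)-v(k)|\le\sum_{i=0}^n|u(i)-v(i)|$. The term $i=0$ vanishes, and we conclude by the Cauchy–Schwarz inequality. $\square$

PROOF OF THEOREM 1.3. Let $n=2\ell-3$. Since $JJ^*$ is the conditional expectation given $x$, the quantity $\|r_k\|^2$ is a mean conditional variance:

$$
\|r_k\|^2=\sum_{x\in S}\frac1{2\mu(x)}\sum_{c,c'\ni x}w_cw_{c'}\big(R^kJf(x,c)-R^kJf(x,c')\big)^2 .
$$

For $c\ni x$, the sequence $k\mapsto R^kJf(x,c)$ has the length of $c$ as a period, and it starts from $f(x)$. So Lemma 3.2 applies to each term of the sum. With the first bound of Lemma 3.1, it yields

$$
\forall k\ge1,\qquad \|r_k\|^2\le n\sum_{i=1}^n\|r_i\|^2\le\frac{n^2(n+1)}2\,\mathcal E_n(f).
$$

The second bound of Lemma 3.1 now gives

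$$
\mathcal E_m(f)\le2n^2(n+1)m\,\mathcal E_n(f)\le16\ell^3m\,\mathcal E_n(f).\qquad\square
$$

**4. The whole spectrum at low temperature.** Theorem 1.4 will follow from a comparison which is still nonasymptotic.

**PROPOSITION 4.1.** *There is a finite constant $K_N$, depending only on $N$, such that for all $1\le j\le N-1$ and $n\ge N-j$,*

$$
\frac{\lambda_j(n)}{2jn}\le\gamma_j\le K_N\lambda_j(n).
$$

In this section, $T$ is the restriction of $P$ to the complexification of $\mathbb L^2_0(\mu)$, and $d=N-j$. We first treat the upper bound at time $N-1$.

**LEMMA 4.2.** *We have $\gamma_j\le22N^2\ln(4N)\,\lambda_j(N-1)$.*

PROOF. We may assume that $\gamma_j>0$. By Schur triangularization, $T$ has an invariant subspace $F$ of dimension $d$ on which it is triangular in an orthonormal basis, with diagonal $z_j,\dots,z_{N-1}$. Let

$$
\delta=\frac1{4d},\qquad k=\lceil\ln(4d)/\gamma_j\rceil\le2\ln(4N)/\gamma_j .
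$$

Write the restriction of $T^k$ to $F$ as $A=\Lambda+Z$, with $\Lambda$ diagonal and $Z$ strictly triangular. Then $\|A\|\le1$, $\|\Lambda\|\le\delta$, $\|Z\|\le1+\delta$ and $Z^d=0$. Hence

$$
\|A^d\|=\|A^d-Z^d\|=\Big\|\sum_{i=0}^{d-1}A^i\Lambda Z^{d-1-i}\Big\|\le d\delta(1+\delta)^d\le\frac12 .
$$

So $\mathcal E_{kd}(f)\ge\frac34\|f\|^2$ on $F$. As $F$ has codimension $j-1$, the min-max principle gives $\lambda_j(kd)\ge3/4$. By (10), $3/4\le8N^2k\,\lambda_j(N-1)$, and the lemma follows from the bound on $k$. $\square$

The time can next be lowered to $N-j$, at the price of a much larger constant.

**LEMMA 4.3.** *We have $\lambda_j(N-1)\le N(2\cdot3^N)^{2N}\lambda_j(N-j)$.*

PROOF. Let $D=(\mathrm{Id}-T^*T)^{1/2}$, so that $\mathcal E_n(f)=\sum_{0\le k<n}\|DT^kf\|^2$ for centered $f$. Put $\eta=\lambda_j(d)^{1/2}$. Choose a subspace $F$ of dimension $j$ on which $\mathcal E_d(f)\le\eta^2\|f\|^2$, and let $\pi$ be the orthogonal projection onto $F$.

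Fix a unit vector $w$ and let $v=Dw$. For $f\in F$ we have $\langle\pi T^{*k}v,f\rangle=\langle w,DT^kf\rangle$, whence

$$
(11)\qquad \forall\,0\le k<d,\qquad \|\pi T^{*k}v\|\le\eta .
$$

The orthogonal complement of $F$ has dimension $d-1$. So there is a nonzero polynomial $q$ of degree less than $d$ such that $q(T^*)v\in F$. If $|q|_1$ denotes the sum of the moduli of its coefficients, (11) gives $\|q(T^*)v\|\le|q|_1\eta$.

Sorting the roots $\zeta$ of $q$ by modulus, we may normalize it as $q=q_1q_2$, where

$$
q_1(X)=\prod_{|\zeta|\le2}(X-\zeta),\qquad q_2(X)=\prod_{|\zeta|>2}(1-X/\zeta).
$$

Let $d_1,d_2$ be the degrees of these factors. Then $|q_1|_1\le3^{d_1}$, $|q_2|_1\le(3/2)^{d_2}$ and $\|q_2(T^*)^{-1}\|\le2^{d_2}$. It follows that $\|q_1(T^*)v\|\le3^d\eta$.

For $k\ge d$, apply the contraction $\pi T^{*(k-d_1)}$ to this last vector. Since $q_1$ is monic, we obtain

$$
\|\pi T^{*k}v\|\le3^d\Big(\eta+\max_{i<k}\|\pi T^{*i}v\|\Big).
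$$

Starting from (11), an induction gives $\|\pi T^{*k}v\|\le(2\cdot3^d)^k\eta$ for all $k\ge0$. As $w$ was arbitrary, $\|DT^kf\|\le(2\cdot3^d)^k\eta\|f\|$ for all $f\in F$. We sum the squares over $k<N-1$ and use the min-max principle. $\square$

PROOF OF PROPOSITION 4.1. The upper bound follows from the two lemmas, since $\lambda_j(n)$ is nondecreasing in $n$.

For the lower bound we use Weyl's inequality (Theorem 3.3.2 of [11]): the product of the $j$ largest eigenvalue moduli of a matrix is at most the product of its $j$ largest singular values. Applied to $T^n$, it gives

$$
1-2jn\gamma_j\le|z_j|^{2jn}\le\prod_{i\le j}|z_i|^{2n}\le\prod_{i\le j}(1-\lambda_i(n))\le1-\lambda_j(n).\qquad\square
$$

PROOF OF THEOREM 1.4. The existence of $h_j(n)$ comes from an argument of Wentzell (cf. Chapter 6 of [10]), which we recall. The entries of the Markov kernel $G_\beta=P_\beta^{*n}P_\beta^n$ have exponential rates determined by $V$. By the matrix-tree theorem for principal minors [4], the $r$th elementary symmetric function of the eigenvalues of $\mathrm{Id}-G_\beta$ equals

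$$
\sum_{\mathcal F}\ \prod_{(x,y)\in\mathcal F}G_\beta(x,y).
$$

Here $\mathcal F$ runs over the rooted spanning forests of $S$ with $r$ edges, oriented toward the roots. This sum therefore has a rate $\rho_r\in[0,+\infty]$ determined by $V$, with $\rho_0=0$.

The eigenvalues are nonnegative, so the symmetric function is within a factor $2^N$ of the product of the $r$ largest ones. Thus the $r$th largest eigenvalue has rate $\rho_r-\rho_{r-1}$ if $\rho_{r-1}$ is finite. Otherwise its rate is $+\infty$, because it is at most the geometric mean of the previous ones. This proves that $h_j(n)$ exists and depends only on $V$.

Proposition 4.1 now gives the existence of $H^{(j)}$, as well as (i). By (4) and (7), $H_3=h_1(N-1)=H^{(1)}$.

For (ii), let $E(x,y)=U(x)+V(x,y)$. For each pair with $V(x,y)<+\infty$, choose a cycle $c(x,y)$ as in the assumption, and put

$$
\widehat Q_\beta\stackrel{\text{def.}}{=}\sum_{V(x,y)<+\infty}e^{-\beta E(x,y)}Q_{c(x,y)} .
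$$

By that assumption, $\widehat Q_\beta(x,y)$ has rate $E(x,y)$. Since each row of $V$ contains a zero, the sum of the row $x$ of $\widehat Q_\beta$ has rate $U(x)$.

Normalizing the rows thus gives a generalized Metropolis algorithm with the same rate matrix $V$, hence with the same $h_j(n)$. Its stationary flows are proportional to $\widehat Q_\beta$, so its kernels satisfy $(\mathrm C_\ell)$. By Theorem 1.3 and the min-max principle, $h_j(n)$ is constant for $n\ge2\ell-3$. By (i), this constant is $H^{(j)}$. $\square$

**5. Optimality.** We check that neither the times found above nor the orders in Theorem 1.2 can be improved. We begin with the times.

**PROPOSITION 5.1.** *For every $N\ge2$, there is an irreducible aperiodic kernel on $N$ points such that $\lambda_j(N-j-1)=0$ for all $1\le j\le N-1$. For every $\ell\ge2$, there is an irreducible aperiodic kernel satisfying $(\mathrm C_\ell)$ and such that $\lambda(2\ell-4)=0$.*

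PROOF. Take two cycles of coprime lengths $a<b$ with exactly one common point, so that $N=a+b-1$. The chain follows the cycles and chooses between them with a fair coin at the common point. It is irreducible and aperiodic, and it satisfies $(\mathrm C_b)$.

Only one row of $P$ is not a Dirac mass, so the quadratic form

$$
(12)\qquad \mathcal E_1(f)=\sum_{x\in S}\mu(x)\mathrm{Var}_{P(x,\cdot)}(f)
$$

has rank one. Since

$$
(13)\qquad \mathcal E_n(f)=\sum_{0\le k<n}\mathcal E_1(P^kf),
$$

the form $\mathcal E_n$ has rank at most $n$. Hence $\lambda_j(N-j-1)=0$. We take $(a,b)=(1,N)$ for the first assertion and $(a,b)=(\ell-1,\ell)$ for the second. $\square$

In these examples, $\mathcal E_{N-2}$ vanishes on a nonconstant function and therefore, by (1), on the indicator functions of its level sets. On the other hand, $\mathcal E_m(f)$ converges to the variance of $f$ as $m$ grows. So the times in (5), (6) and Theorem 1.3 cannot be lowered. The constant families $P_\beta=P$, for which every $H^{(j)}$ is zero, show the same for Theorem 1.4.

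We turn to the factors.

**PROPOSITION 5.2.** *For any $N\ge5$ and $m\ge N^2$, there are an irreducible aperiodic kernel on $N$ points and a nonempty proper subset $B$ such that*

$$
\mathcal E_m(\mathbb 1_B)\ge\frac m{13}\,\mathcal E_{N-1}(\mathbb 1_B),\qquad \lambda(m)\ge\frac{Nm}{330}\,\lambda(N-1),\qquad \tau\le\frac{330}{N\lambda(N-1)} .
$$

Note that $\lambda(N-1)>0$ for such a kernel, by (7).

PROOF. Let $a=\lfloor(N-1)/2\rfloor$, $b=a+1$ and $N'=a+b\in\{N-1,N\}$. Then $a\ge2$ and $a\ge N/3$.

We work first on $S'=\mathbb Z/a\mathbb Z\sqcup\mathbb Z/b\mathbb Z$. Let $\sigma$ be the addition of $1$ in each part, and let $\theta$ be the transposition of $0_a$ and $0_b$. For $0<\varepsilon<1$, consider

$$
Pf=(1-\varepsilon)\,f\circ\sigma+\varepsilon\,f\circ\theta\circ\sigma .
$$

This kernel is irreducible and aperiodic, and $\mu$ is uniform. By (12),

$$
\mathcal E_1(f)=\frac{2\varepsilon(1-\varepsilon)}{N'}\big(f(0_a)-f(0_b)\big)^2 .
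$$

As $\varepsilon\to0$, $P^kf$ tends to $f\circ\sigma^k$. So (13) gives

$$
(14)\qquad \lim_{\varepsilon\to0}\frac{N'}{2\varepsilon}\,\mathcal E_n(f)=\sum_{0\le k<n}\big(f(k_a)-f(k_b)\big)^2 .
$$

The right-hand side is the form of the combinatorial Laplacian of the multigraph $\Gamma_n$ of Section 3. Hence $\lambda(n)/(2\varepsilon)$ tends to the second smallest eigenvalue $g_n$ of this Laplacian.

To bound $g_n$ from above, use the centered complex function given by $f(k_a)=e^{2\pi ik/a}$ and $f(k_b)=e^{2\pi ik/b}$. Since $|f(k_a)-f(k_b)|\le2\pi k/(ab)$,

$$
(15)\qquad g_n\le\frac{4\pi^2n^3}{3N'a^2b^2}.
$$

We have $N-1\le N'$ and $N'^2=4ab+1\le25ab/6$. Therefore $g_{N-1}<55/(ab)$.

By the Chinese remainder theorem, $\Gamma_{ab}$ is the complete bipartite graph. Its Laplacian has the eigenvalues $0$ (simple), $a$, $b$ and $a+b$, so $g_{ab}=a$. Since $m\ge ab$, the multigraph $\Gamma_m$ contains $\lfloor m/(ab)\rfloor\ge m/(2ab)$ copies of $\Gamma_{ab}$. Thus

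$$
g_m\ge\frac m{2b}>\frac{Nm}{330}\,g_{N-1}\qquad\text{and}\qquad\frac{2ab\,g_{N-1}}{g_{ab}}<\frac{110}a\le\frac{330}N .
$$

For small $\varepsilon$, these give the second inequality of the proposition and, by (2) with $n=ab$, the third.

For the first inequality, let $p=\lceil a/2\rceil$ and $B=\{k_a,k_b:0\le k<p\}$. Among the indices $0\le k\le2a$, only $a$, $a+p$ and $2a$ give an edge $\{k_a,k_b\}$ joining $B$ to its complement. So $\Gamma_{N-1}$ has at most three such edges. The graph $\Gamma_{ab}$ has $p(2a+1-2p)=ab/2$ of them, hence $\Gamma_m$ has at least $m/4$. We conclude by (14).

If $N'=N-1$, split one point of $S'$ into two twins, which have the same outgoing transitions and share each incoming transition equally. The new kernel acts as $P$ on the functions taking the same value at the twins, and it annihilates their orthogonal complement. So the $\lambda(n)$, $n\ge1$, are unchanged. The $\mathcal E_n(\mathbb 1_B)$ are also unchanged, once $B$ is replaced by its preimage. $\square$

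The order of the upper bound in (7) is attained by $P(x,y)=(1-\varepsilon)\mathbb 1_{\{x=y\}}+\varepsilon\mu(y)$. Indeed, here $\lambda(n)=1-(1-\varepsilon)^{2n}$, and $\tau\lambda(N-1)$ tends to $(N-1)\ln2$ as $\varepsilon\to0$.

We close with some consequences and limitations of these results.

REMARK 5.3. (a) By (10), the pseudo-spectral gap $\gamma_{\mathrm{ps}}=\sup_n\lambda(n)/n$ of [16] is controlled by a single power of $P$:

$$
\frac{\lambda(N-1)}{N-1}\le\gamma_{\mathrm{ps}}\le8(N-1)\lambda(N-1).
$$

The examples above show that both orders are attained. Under $(\mathrm C_\ell)$, Theorem 1.3 and (2) give an estimate of the relaxation time which does not involve $N$:

$$
\frac1{32\ell^3\lambda(2\ell-3)}\le\tau\le\frac{4\ell}{\lambda(2\ell-3)} .
$$

Since Theorem 1.2 compares the forms themselves, it also applies to other ergodic constants studied in [15]. Between the times $n=N-1$ and $n=m$, the isoperimetric constant of $P^{*n}P^n$ is multiplied by at most $8m$. Its classical logarithmic Sobolev constant is multiplied by at most $8(N-1)m$. For $P^nP^{*n}$, apply the theorem to $P^*$.

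(b) The positivity of the entries of $P$ is essential, so Theorem 1.2 is not a consequence of Hilbert space arguments such as those of [17]. On $\mathbb R^2$, let $T_\varepsilon$ be the rotation of angle $\varepsilon$ followed by $\mathrm{diag}(1,1-\varepsilon)$.

Starting from $(1,0)$, the second coordinate stays $O(\varepsilon)$ during any fixed number $n$ of steps. Hence $1-\|T_\varepsilon^n\|^2=O(\varepsilon^3)$. But $T_\varepsilon^{\lfloor t/\varepsilon\rfloor}$ tends to $e^{tA}$, where $A$ has trace $-1$ and determinant $1$. So $\|T_\varepsilon^m\|\le1/2$ for some $m=O(1/\varepsilon)$. No inequality $1-\|T^m\|^2\le Cm(1-\|T^n\|^2)$ with fixed $C$ and $n$ can therefore hold for all contractions of the plane.

(c) By (15), replacing $N-1$ by a fixed multiple of $N$ as the reference time does not improve the order $Nm$ in (6). The same example, which satisfies $(\mathrm C_N)$, shows that the factor in Theorem 1.3 must be at least of order $\ell m$ for large $m$. We do not know the right power of $\ell$ between $1$ and $3$. Nor do we know whether the constant of Lemma 4.3 can be taken polynomial in $N$ for Markov kernels.
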